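# A Universal Hybrid CSMA Algorithm for Bounded-Degree Wireless Networks with Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Q-CSMA joins a throughput-optimal random access algorithm to a low-delay heuristic. We ask whether a single distributed algorithm can inherit the low delay of all the others, uniformly in the size of the network. We assume that arrivals are Bernoulli, queues start empty, and the links share a slot counter and a random sequence. Local computation and memory are not restricted. We give a parameter-free algorithm that uses two carrier-sensing mini-slots per time slot. It has bounded mean queues throughout the capacity region of every finite network, with no time-scale separation assumption. Now suppose that conflict degrees are at most $\Delta$, arrival rates are at most $1-\beta$, and some anonymous distributed algorithm with $W$ message rounds per slot keeps every mean queue length below $B$ at all times. That algorithm may send unbounded messages and may be designed for the particular network and traffic. We prove that, at the same arrival rates, our algorithm keeps every mean queue length below a constant that depends only on $\Delta,\beta,W$ and $B$. No distributed algorithm can make this constant subexponential in $B$ in general. Against a fixed mini-slot protocol that carries slightly more traffic, however, our bound is nearly linear in $B$. The main tool is a local procedure that combines countably many schedulers without ever agreeing on the best one.

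## I. Introduction

A scheduling algorithm for a wireless network decides which of the mutually interfering links transmit in each time slot. One would like it to achieve maximum throughput and low delay while spending a constant amount of time per slot on control signals. We measure delay by the mean queue length, to which it is related by Little's law.

For throughput there is a universal answer. Maximum Weight Scheduling stabilizes the queues at every arrival rate in the capacity region [27]. Adaptive CSMA algorithms attain the same region in a distributed manner [3], [6], [22].

For delay, the known answers depend on the network and the load. Maximal scheduling has low delay in a fraction of the capacity region [19]. CSMA with suitable fixed parameters has logarithmic queues in a fraction of the capacity region of a bounded-degree graph [5]. Graph partitioning gives size-independent queues near capacity in networks of polynomial growth [7], [24], and periodic unlocking has been analyzed on grids by mean-field methods [15]. Under primary interference, local augmentations approach capacity with constant overhead [23]. These near-capacity schemes have parameters that are tuned to the target load. Running many CSMA chains side by side improves the steady-state delay on general graphs [4], [11], [12], but this does not control the backlog that builds up before the chains converge. On general graphs, polynomial queues and polynomial computation cannot both be achieved at high load, under a standard complexity assumption [25].

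Ni, Tan and Srikant [21] suggested combining algorithms instead. In their Hybrid Q-CSMA, links with long queues run a discrete-time CSMA procedure, and the other links run a heuristic. Assuming time-scale separation, they proved that the hybrid is throughput-optimal whichever heuristic is used. Their evidence that it also retains the low delay of the heuristic comes from simulations. This leads to our question: *is there one hybrid that has low delay wherever any distributed algorithm does?*

The obstacle is spatial. Time-sharing among the candidate algorithms wastes throughput. Comparing their schedules by total weight [17], [26] requires communication across the whole network. If links choose for themselves, neighbors that follow different candidates block each other. Moreover, in a large network even a good candidate is always failing somewhere, so a local failure must not cause it to be abandoned everywhere.

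We overcome this obstacle for links that share a slot counter and a random sequence. Our first result is a *basic hybrid algorithm*, which combines any countable list of schedulers using one control mini-slot. Suppose one of them can carry the traffic plus a small reserve with backlog at most $B$. Then the mean queues of the hybrid are $O(B+1)$, with a constant that depends only on the reserve and on that scheduler's share of the mini-slot. This holds for every conflict graph and every sequence of 0–1 arrivals (Theorem 1 and Proposition 1).

Applying the hybrid to a list of all short control procedures gives an algorithm that we call UH-CSMA. For Bernoulli arrivals and initially empty queues, it has the following properties.

- It is throughput-optimal on every finite network, in the sense of bounded mean queues (Proposition 3).
- If degrees are bounded and rates are bounded away from one, its queues are bounded independently of the network size whenever those of some anonymous distributed algorithm are. The competitor may change from network to network, provided that it uses a bounded number of message rounds per slot. The load need not be reduced (Theorem 3).
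- Under the same restrictions, its worst mean queue length is nearly linear in that of any fixed mini-slot protocol run at a slightly higher load (Theorem 2).

The second property is our main result. It is the counterpart, for size-independent queues, of the universality of Maximum Weight Scheduling. It is a statement about what communication permits: we do not limit computation or memory, and the constant is very large. Proposition 6 shows that an exponential loss is unavoidable.

Several ingredients are borrowed. Running all programs with summable shares is due to Levin [13]. Korman, Sereni and Viennot [10] combine finitely many local algorithms for problems, such as maximal independent set, whose partial solutions can be glued together. Near-capacity schedules cannot in general be glued in that way. Slowly changing random choices are a standard means of combining online algorithms [1], [8]. Shared randomness that makes neighbors choose alike is used in [9], and in the form of exponential clocks in [2], [16]. Common randomness is used for distributed scheduling in [18]. Our contribution is a rating of the candidates that varies slowly in both space and time, together with a potential argument that pays for all disagreement and switching out of the reserves.

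Section II describes the model. Section III analyzes the basic hybrid algorithm, and Section IV gives its distributed implementation. Section V presents UH-CSMA and proves its optimality properties. Section VI treats two classes of networks, and Section VII concludes.

## II. Network Model

Let $E$ be a finite set of links. Each link $i$ has a conflict set $\mathcal C(i)\subseteq E\setminus\{i\}$, and conflicts are symmetric. Distances refer to the conflict graph, and $N_r(i)$ is the ball of radius $r$ around $i$. We write $\Delta\ge1$ for an upper bound on $|\mathcal C(i)|$. A *feasible schedule* is a set of pairwise non-conflicting links, identified with its indicator vector. The set of feasible schedules is $\mathcal M$.

In slot $t=0,1,\dots$, link $i$ receives $a_i(t)\in\{0,1\}$ packets and a feasible schedule $\mathbf x(t)$ is used. The queues obey
$$q_i(0)=0,\qquad q_i(t+1)=[q_i(t)+a_i(t)-x_i(t)]^+ .$$
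Arrivals are arbitrary in Sections III and IV. From Section V on, they are independent over links and slots, with means $\lambda_i$. A conflict graph together with $\boldsymbol\lambda$ is an *instance*. The capacity region is
$$\Lambda=\{\boldsymbol\lambda\ge\mathbf 0:\ \boldsymbol\lambda<\boldsymbol\mu\text{ for some }\boldsymbol\mu\in Co(\mathcal M)\},$$
where $Co$ denotes the convex hull. We measure an algorithm $\mathcal A$ on an instance by
$$Q(\mathcal A,\boldsymbol\lambda)=\sup_{i,t}\mathbb E\,q_i(t).$$
It is *throughput-optimal* if this quantity is finite for all $\boldsymbol\lambda\in\Lambda$.

Each slot begins with a fixed number of control mini-slots. In a mini-slot, a link either signals or stays silent, and it learns whether at least one conflicting link signalled. This is the information supplied by the INTENT messages and collision detection of [21]. Unlike [21], we also give all links the slot number and a common random sequence, independent of the arrivals. Links have private randomness, but they have no identifiers and no knowledge of the instance.

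We compare with a much wider class of algorithms. Give each link a private seed and all links a common seed, all independent and uniform on $[0,1]$. A *local rule* with radius $\rho$ and $T$ samples is a measurable function that assigns an output bit to each link $i$. Its arguments are the common seed and the rooted graph induced on $N_\rho(i)$, with each link marked by its seed and by $T$ of its arrival bits. The function is the same for all links and is invariant under isomorphisms.

An (anonymous) *distributed algorithm of speed $W$* is one in which $x_i(t)$ is given, for each $t$, by a local rule of radius $W(t+1)$ applied to the arrivals in slots $0,\dots,t$. This covers all randomized algorithms with $W$ rounds of arbitrarily long messages per slot, and the seeds can serve as identifiers. The rules may be designed with full knowledge of the instance. The links are just not told their own positions in it. We require the schedules to be feasible on the instance considered.

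We will use the following standard fact. Let $M_n$ be the partial sums of independent, mean-zero variables, each confined to an interval of length one. By Hoeffding's lemma, $e^{8c(M_n-cn)}$ is a supermartingale for $c>0$. Hence
$$\Pr\Big\{\sup_{n\ge0}(M_n-cn)\ge z\Big\}\le e^{-8cz},\qquad z\ge0. \tag{1}$$

## III. The Basic Hybrid Algorithm

We are given countably many *candidates* $k$. In slot $t$, candidate $k$ offers a feasible schedule $\mathbf y^k(t)$, of which link $i$ knows its own component. Candidate $k$ has a *reserve* $\epsilon_k\in(0,1]$ and a *share* $\sigma_k$. The shares are powers of $1/2$ with $\sum_k\sigma_k\le1$. Put
$$\eta_k=\frac{\epsilon_k}{20},\qquad m_k=\frac5{\sigma_k},\qquad b_k=\frac{2m_k}{\eta_k}=\frac{200}{\sigma_k\epsilon_k}.$$
Note that $b_k\ge200$ and $\eta_k\ge10/b_k$.

Each link tests each candidate on a *shadow queue*:
$$v_i^k(0)=0,\qquad v_i^k(t+1)=[v_i^k(t)+a_i(t)+\epsilon_k-y_i^k(t)]^+ . \tag{2}$$
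It also keeps a *rating* $R_i^k(t)$, a small rating being good. In Section IV we construct ratings that are determined by the arrivals and offers and that satisfy:

- **(R1)** $R_i^k(t)\ge b_k+v_i^k(t)$.
- **(R2)** $R_i^k(t)\le e^{5\eta_k}R_j^k(t)$ for $j\in\mathcal C(i)$.
- **(R3)** $R_i^k(t+1)^3\ge R_i^k(t)^3-\sigma_k^3$, and $e^{-3\eta_k}\le R_i^k(t+1)/R_i^k(t)\le e^{3\eta_k}$.

The common random sequence supplies independent exponential variables $\xi_k(t)$ of mean one. Let $\mathcal H$ be the $\sigma$-field generated by all arrivals and offers. We assume that the $\xi_k(t)$ are independent of $\mathcal H$. Thus a candidate may react to the arrivals and to its shadow queues, but not to the real queues.

---

**Basic Hybrid Algorithm (at Link $i$ in Time Slot $t$)**

1. For each $k$, set $w_i^k=\sigma_k/R_i^k(t)^2$, $\ \underline w_i^k=e^{-5\eta_k}w_i^k$ and $\overline w_i^k=e^{5\eta_k}w_i^k$.
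2. Link $i$ *follows* $k$ if $\xi_k(t)/\underline w_i^k<\xi_l(t)/\overline w_i^l$ for all $l\ne k$.
3. If link $i$ follows $k$, set $x_i(t)=y_i^k(t)$. If it follows no candidate, set $x_i(t)=0$.

---

A link follows at most one candidate. When a single link is under discussion, we omit its index and write
$$S=\sum_kw^k,\qquad\theta^k=\frac{w^k}{S},\qquad\bar x(t)=\mathbb E[x(t)\mid\mathcal H].$$
We first show that there are no collisions and that little service is lost in avoiding them.

**Lemma 1.** *The schedule $\mathbf x(t)$ is feasible, and at every link*
$$\bar x(t)\ge\sum_k\theta^k(t)\big(y^k(t)-11\eta_k\big).$$

*Proof.* For conflicting links $i$ and $j$, (R2) gives $\underline w_i^k\le\overline w_j^k$ for every $k$. If $i$ followed $k$ and $j$ followed $l\ne k$, then
$$\frac{\xi_k}{\overline w_j^k}\le\frac{\xi_k}{\underline w_i^k}<\frac{\xi_l}{\overline w_i^l}\le\frac{\xi_l}{\underline w_j^l}<\frac{\xi_k}{\overline w_j^k},$$
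which is impossible. If both follow the same candidate, at most one of them transmits.

Let $\underline S=\sum_k\underline w^k$ and $\overline S=\sum_k\overline w^k$. The link follows $k$ with probability
$$\frac{\underline w^k}{\underline w^k+\sum_{l\ne k}\overline w^l}\ge\frac{\underline w^k}{\overline S}. \tag{3}$$
Since $\underline w^k/\overline S\le\theta^k$ and $y^k\in\{0,1\}$, it follows that
$$\sum_k\theta^ky^k-\bar x\le\frac{\overline S-\underline S}{\overline S}\le\sum_k\theta^k(e^{5\eta_k}-e^{-5\eta_k})\le11\sum_k\theta^k\eta_k .$$
The last step uses $\eta_k\le1/20$. ∎

The next difficulty is that the $\theta^k$ change with time. A link might follow a candidate while its shadow queue fills and leave before it drains. We control this loss with the weighted harmonic mean of the ratings,
$$\Phi=\frac1Z,\qquad Z=\sum_k\frac{\sigma_k}{R^k}.$$
We have $200\le\Phi\le R^k/\sigma_k$ for every $k$. The Cauchy–Schwarz inequality and $R^k\ge1$ give
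$$Z^2\le S\le Z,\qquad\text{and hence}\qquad\sum_k\theta^kR^k=\frac ZS\le\Phi. \tag{4}$$
Let $Y=\sum_k\theta^kv^k$ and $\Psi=Y+2\Phi$. By (R1) and (4), $0\le\Psi\le3\Phi$.

**Lemma 2.** *At every link and in every slot,*
$$a(t)-\bar x(t)\le\Psi(t+1)-\Psi(t)-\frac{80}{\Phi(t)} .$$

*Proof.* By (2), $a(t)-y^k(t)\le v^k(t+1)-v^k(t)-20\eta_k$. Lemma 1 therefore yields
$$a(t)-\bar x(t)\le Y(t+1)-Y(t)+\Gamma-9\sum_k\theta^k(t)\eta_k, \tag{5}$$
where $\Gamma=\sum_k(\theta^k(t)-\theta^k(t+1))\,v^k(t+1)$.

To bound $\Gamma$, move all ratings linearly from $R^k(t)$ to $R^k(t+1)$ over a unit interval, holding $v^k=v^k(t+1)$ fixed. Define $\theta^k,S,Z,\Phi$ and $\tilde Y=\sum_k\theta^kv^k$ along this path. The series may be differentiated term by term, since for fixed $t$ their terms and derivatives are $O(\sigma_k)$. Then $\Gamma$ is the integral of $-\dot{\tilde Y}$.

Because $v^k(t+1)\le v^k(t)+2$, (R1) gives $v^k\le R^k$ along the whole path. Hence $\tilde Y\le\Phi$ by (4). Differentiation gives
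$$-\dot{\tilde Y}=2\sum_k\theta^k(v^k-\tilde Y)\frac{\dot R^k}{R^k},\qquad\dot\Phi=\frac S{Z^2}\sum_k\theta^k\dot R^k .$$
By (4), $1\le S/Z^2\le\Phi$. Separating the positive and negative parts of $\dot R^k$, we obtain
$$-\dot{\tilde Y}\le2\sum_k\theta^k(\dot R^k)^++2\Phi\sum_k\theta^k(\dot R^k)^-\le2\dot\Phi+4\Phi\sum_k\theta^k(\dot R^k)^- .$$

Suppose $\dot R^k<0$. Then (R3) gives $(\dot R^k)^-\le\sigma_k^3/R^k(t)^2$, and also $\Phi\le R^k(t)/\sigma_k$. Thus $\Phi\,(\dot R^k)^-\le1/b_k\le\eta_k/10$. By (R3) again, $\theta^k\le e^{12/20}\theta^k(t)\le2\theta^k(t)$ along the path. Integrating,
$$\Gamma\le2\Phi(t+1)-2\Phi(t)+\sum_k\theta^k(t)\eta_k .$$

Finally, Jensen's inequality and (4) give
$$8\sum_k\theta^k(t)\eta_k\ge80\sum_k\frac{\theta^k(t)}{R^k(t)}\ge\frac{80}{\Phi(t)} .$$
Substituting the last two bounds in (5) proves the lemma. ∎

**Theorem 1.** *Under (R1)–(R3), for any 0–1 arrivals and feasible offers that are independent of the variables $\xi_k(t)$, every link satisfies*
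$$\mathbb E[q_i(t)\mid\mathcal H]\le4\Phi_i(t)\le4\inf_k\frac{R_i^k(t)}{\sigma_k}\qquad\text{for all }t.$$

*Proof.* Let $t-n\le s\le t$ and $c=n^{1/3}$. By (R3), $R^k(s)\le R^k(t)+c\sigma_k$. With $z_k=\sigma_k/R^k(t)$, this gives
$$Z(s)\ge\sum_k\frac{z_k}{1+cz_k}\ge\frac{Z(t)}{1+cZ(t)} .$$
Equivalently, $\Phi(s)\le\Phi(t)+n^{1/3}$.

Write $\Phi=\Phi(t)$ and $M_n=\sum_{s=t-n}^{t-1}(\bar x(s)-x(s))$. Summing Lemma 2 over $s$,
$$q(t)=\max_{0\le n\le t}\sum_{s=t-n}^{t-1}\big(a(s)-x(s)\big)\le3\Phi+\max_n\Big(M_n-\frac{80n}{\Phi+n^{1/3}}\Big).$$
The last maximum is at most
$$\max_n\Big(M_n-\frac{40n}\Phi\Big)+\max_n\big(M_n-40n^{2/3}\big).$$
Given $\mathcal H$, the variables $x(s)$ are independent. By (1), the first term has conditional mean at most $\Phi/320$. By Hoeffding's inequality, the second has conditional mean at most $\sum_{n\ge1}ne^{-3200n^{1/3}}<1$. Since $\Phi\ge200$, the total is at most $4\Phi$. ∎

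## IV. Distributed Implementation

We now maintain all the ratings with one control mini-slot per time slot. By Kraft's inequality there is a prefix-free binary code with word lengths $\log_2(1/\sigma_k)$. Slot $t$ is a *turn* of candidate $k$ if the low-order bits of $t$ spell the word of $k$. The turns of $k$ recur every $1/\sigma_k$ slots, and different candidates have disjoint turns.

Fix $k$ and omit it from the notation. *Period* $n$ consists of the slots $nm,\dots,(n+1)m-1$. It contains five turns, numbered $0$ to $4$. Initially $R_i(0)=b$.

---

**Rating Procedure (at Link $i$ in Period $n$)**

1. Compute the level $h_i[n]=\lfloor\eta^{-1}\ln R_i(nm)\rfloor$.
2. Signal in turn $h_i[n]\bmod5$, and listen in the other four.
3. Let $H_i[n]$ be the largest $h\in\{h_i[n]+1,h_i[n]+2\}$ for which a signal was heard in turn $h\bmod5$. If there is none, let $H_i[n]=h_i[n]$.
4. At the end of each slot $t$ of the period, set
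$$R_i(t+1)=\max\Big\{b+v_i(t+1),\ \big(R_i(t)^3-\sigma^3\big)^{1/3},\ e^{\eta(H_i[n]-1)}\Big\}. \tag{6}$$
The third term is included only in the last slot of the period.

---

**Lemma 3.** *These ratings satisfy (R1)–(R3), and $H_i[n]=\max_{j\in N_1(i)}h_j[n]$.*

*Proof.* (R1) and the first part of (R3) are immediate. We show by induction that $|h_i[n]-h_j[n]|\le2$ for conflicting links. This holds for $n=0$. If it holds for $n$, then residues modulo $5$ identify the neighbors' levels, so $H_i[n]$ is as claimed.

Let $R=R_i(nm)$ and $h=h_i[n]$. During the period, the first term of (6) is at most $R+2m\le(1+\eta)R$. The third term is at most $e^{\eta(h+1)}$. The rating falls by at most one per slot, and $R-m\ge(1-\eta/2)R\ge e^{-\eta}R$. Therefore
$$e^{\eta(h-1)}\le R_i(t)<e^{\eta(h+2)},\qquad nm\le t\le(n+1)m. \tag{7}$$
In particular, $h_i[n+1]\le h+1$. For $j\in\mathcal C(i)$, the third term of (6) gives $h_j[n+1]\ge h-1$. This completes the induction. (R2) and the rest of (R3) follow from (7). ∎

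A large rating can always be traced to a large shadow queue that is close in both space and time.

**Lemma 4.** *Let $U_j(s)=b+v_j(s)$. For every $i$ and $t$ there are a link $j$ and a time $s\le t$ such that*
$$R_i(t)\le e^{-\eta\,\mathrm{dist}(i,j)}U_j(s)\qquad\text{and}\qquad R_i(t)^3\le U_j(s)^3-\sigma^3(t-s).$$

*Proof.* Use induction on $t$. If $t=0$, or if $R_i(t)$ equals the first term of (6), take $(j,s)=(i,t)$. If it equals the second term, keep the pair chosen for $(i,t-1)$.

Otherwise $t=(n+1)m$ and $R_i(t)\le e^{-\eta}R_l(nm)$ for some $l\in N_1(i)$. Then
$$R_l(nm)^3-R_i(t)^3\ge R_l(nm)-R_i(t)\ge\eta b/2=m\ge\sigma^3m .$$
So the pair chosen for $(l,nm)$ satisfies both inequalities. ∎

Write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

**Proposition 1.** *Run the basic hybrid algorithm with these ratings, under the assumptions of Theorem 1. Let $k$ be any candidate.*

*(a) If $v_j^k(s)\le B$ for all $j$ and $s$, then $\mathbb E\,q_i(t)\le4(B+b_k)/\sigma_k$ for all $i$ and $t$.*

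*(b) If $p\ge20\ln(2\Delta)/\epsilon_k$ and $\|v_j^k(s)\|_{p+6}\le B$ for all $j$ and $s$, then*
$$\mathbb E\,q_i(t)\le5\Big(\frac{B+b_k}{\sigma_k}\Big)^{1+6/p}\qquad\text{for all }i\text{ and }t.$$

*Proof.* Part (a) follows from Lemma 4 and Theorem 1. For (b), Lemma 4 gives
$$R_i(t)^p\le\sum_je^{-p\eta\,\mathrm{dist}(i,j)}\sum_{s\le t}U_j(s)^p\,\mathbf 1\{U_j(s)^3\ge\sigma^3(t-s)\}.$$
The indicator is at most $U_j(s)^6\sigma^{-6}/\max(1,t-s)^2$. At most $\Delta^\ell$ links lie at distance $\ell$ from $i$, and $e^{-p\eta}\le1/(2\Delta)$. Hence
$$\mathbb E\,R_i(t)^p\le2\Big(1+\frac{\pi^2}6\Big)\sigma^{-6}(B+b)^{p+6}\le6\sigma^{-6}(B+b)^{p+6}.$$
Now apply Theorem 1, noting that $4\cdot6^{1/p}\le5$ because $p\ge13$. ∎

*Remark 1.* Give share $1/2$ and reserve $\epsilon$ to any heuristic, such as the D-GMS procedure of [21], and let it run on its shadow queues in its own mini-slots. Whenever it keeps those queues below $B$, the real mean queues are at most $8B+3200/\epsilon$. This bound does not depend on the graph or on the other candidates.

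## V. A Universal Hybrid Algorithm: UH-CSMA

We next choose the candidates. A *program* directs a link through a sequence of steps. In each step, the link receives a fresh Bernoulli($\lambda_i$) sample, reads finitely many fresh private and common fair bits, and takes part in one mini-slot. At the end it outputs a bit. Its actions are primitive recursive functions of its observations and of two integer parameters $r,s\ge1$. In particular, every finite table of actions is a program. Fix an enumeration $P_1,P_2,\dots$ of the programs.

The *sampler* $(n,r,s)$ takes $\tau=2^r$ steps. For the first $\tau-1$ steps, every link runs $P_n$ with parameters $r,s$. In the last step, the links with output $1$ signal, and those that hear a signal withdraw. The remaining links form a feasible schedule $X$. The *margin* of a random schedule $X$ on an instance is
$$\min_i\big(\Pr\{i\in X\}-\lambda_i\big).$$

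---

**UH-CSMA Algorithm**

1. There is one candidate for each sampler $(n,r,s)$. Its reserve is $\epsilon=2^{-s}$. Its share $\sigma$ is the largest power of $1/2$ not exceeding $1/(8n^2r^2s^2)$.
2. In each turn of a candidate, the first mini-slot is used for its rating procedure. The second is used for one step of its sampler, with the current arrival bit as the sample.
3. Each block of $L=\tau/\sigma$ slots thus contains one run of the sampler. The candidate offers the resulting schedule throughout the next block. In the first block it offers the empty schedule.
4. Data transmissions are chosen by the basic hybrid algorithm. The variables $\xi_k(t)$ are independent of the bits used by the samplers.

---

The shares sum to less than one. We denote this algorithm by $\mathcal U$. It is a distributed algorithm of speed $2$.

*Remark 2.* By any given slot, only finitely many candidates have completed a block. Step 2 of the basic algorithm can be restricted to these. Lemma 1 remains valid, since the others offer nothing and the probabilities in (3) can only increase for the candidates retained.

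**Proposition 2.** *Suppose that a sampler with length $\tau$, share $\sigma$ and reserve $\epsilon$ has margin at least $2\epsilon$ on an instance. Let $D=\tau/(\sigma^2\epsilon)$. Then, for an absolute constant $C$,*
$$Q(\mathcal U,\boldsymbol\lambda)\le C\,D\Big(\frac{\ln(2\Delta)}\epsilon+\ln D\Big).$$

*Proof.* Fix a link, and let $\mu\ge\lambda+2\epsilon$ be the probability that the sampler selects it. Then
$$a(u)+\epsilon-y(u)\le\big(a(u)-\lambda-\epsilon/2\big)+\big(\mu-y(u)-\epsilon/2\big).$$
The shadow queue $v(t)$ is the largest sum of the left side over a window of slots ending at $t-1$. We maximize the two sums on the right separately.

By (1), the first maximum is stochastically dominated by an exponential variable of mean $1/(4\epsilon)$. In the second, the first and last blocks that meet the window contribute at most $2L$. The offers in the remaining blocks are independent Bernoulli($\mu$) variables. By (1), their largest contribution is dominated by $L$ times the same exponential variable. Thus, for $p\ge4$,
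$$\|v(t)\|_p\le2L+\frac{(L+1)p}{4\epsilon}\le\frac{Lp}\epsilon .$$

Apply Proposition 1(b) with $p=20\ln(2\Delta)/\epsilon+\ln D\ge27$ and $B=L(p+6)/\epsilon$. We have $(B+b)/\sigma\le D(p+206)\le9pD$. Also, $(9pD)^{6/p}\le e^6(9p)^{6/p}$ is bounded by an absolute constant. ∎

It remains to find samplers with positive margin. A sampler chosen in a proof may depend on the instance, since $\mathcal U$ runs all of them.

### A. Throughput-Optimality

Q-CSMA provides such a sampler throughout the capacity region. The weight update below is the dual gradient step of [6].

**Proposition 3.** *UH-CSMA is throughput-optimal on every finite network.*

*Proof.* Given $\boldsymbol\lambda\in\Lambda$, choose $\epsilon=2^{-s}$ with $\boldsymbol\lambda+3\epsilon\mathbf 1\in Co(\mathcal M)$. Let $N\ge6|E|/\epsilon^2$ be a power of two. The sampler starts from $\mathbf z=\mathbf 0$ and repeats the following $N$ times.

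First, it runs Q-CSMA from the empty schedule, with window size $2$ and fixed activation probabilities $e^{z_i}/(1+e^{z_i})$, and obtains a schedule $\mathbf y$. Each simulated slot takes three steps, the third for carrier sensing. Then it uses a fresh sample $a_i$ to replace $z_i$ by $[z_i+a_i+3\epsilon-y_i]^+$.

For fixed $\mathbf z$, the Q-CSMA chain is irreducible and aperiodic on $\mathcal M$, with stationary law proportional to $e^{\mathbf z\cdot\mathbf y}$ [21, Proposition 1 and Lemma 3]. The logarithm of the normalizing constant equals the mean of $\mathbf z\cdot\mathbf y$ plus the entropy. The mean is therefore at least $\max_{\mathbf x\in\mathcal M}\mathbf z\cdot\mathbf x-|E|\ln2$. Only finitely many vectors $\mathbf z$ can occur. Hence sufficiently long runs, with sufficiently finely rounded probabilities, satisfy
$$\mathbb E[\mathbf z\cdot\mathbf y\mid\mathbf z]\ge\mathbf z\cdot(\boldsymbol\lambda+3\epsilon\mathbf 1)-|E| .$$

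It follows that $\mathbb E\sum_iz_i^2$ grows by at most $2|E|+4|E|$ per iteration. At the end, $\mathbb Ez_i\le\sqrt{6|E|N}\le\epsilon N$. So the expected number of iterations in which $y_i=1$ is at least $N(\lambda_i+2\epsilon)$. The sampler outputs the schedule of an iteration chosen uniformly by the common bits. Its margin is at least $2\epsilon$, and Proposition 2 applies. ∎

### B. Comparison with a Fixed Protocol

A *mini-slot protocol* is a collision-free scheduling algorithm given by a program that sees the link's own arrivals and takes a fixed number $W$ of steps per slot. Sensing the data slot counts as a step. Q-CSMA and D-GMS, with finite-precision probabilities, are examples.

**Theorem 2.** *For every mini-slot protocol $\mathcal A$ and every $\beta\in(0,1)$ there is a constant $c$ with the following property. Consider any instance with degrees at most $\Delta$ and rates at most $1-\beta$. Let $\delta\in\{1/2,1/4,\dots\}$, $B\ge1$ and $\boldsymbol\lambda'=\boldsymbol\lambda+\delta(\mathbf 1-\boldsymbol\lambda)$. If $Q(\mathcal A,\boldsymbol\lambda')\le B$, then*
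$$Q(\mathcal U,\boldsymbol\lambda)\le c\,B\,\delta^{-3}\ln(2\Delta)\,\ln^9(2B/\delta).$$

*Proof.* By decreasing $\beta$, we may assume that it is a power of $1/2$. Consider the following program, whose index $n$ depends only on $\mathcal A$ and $\beta$. Given $r$ and $s$, it sets $\epsilon=2^{-s}$ and $\delta=4\epsilon/\beta$, and lets $T$ be the largest power of two with $WT<2^r$. (It outputs $0$ if $\delta>1$ or no such $T$ exists.) It simulates $T$ slots of $\mathcal A$. A simulated arrival is the maximum of a sample and a private Bernoulli($\delta$) bit, so it has mean $\lambda_i'$. The output is the decision of $\mathcal A$ in a slot chosen uniformly by the common bits.

Choose $s$ to match the given $\delta$. In the simulation, service is at least arrivals minus the final backlog. Therefore
$$\Pr\{i\in X\}\ge\lambda_i'-B/T\ge\lambda_i+4\epsilon-B/T .$$
Take the least $r$ for which $T\ge B/(2\epsilon)$. The margin is then at least $2\epsilon$, and $\tau\le2WB/\epsilon$. Moreover, $1/\sigma\le16n^2r^2s^2=O(\ln^4(2B/\delta))$, with a constant depending only on $\mathcal A$ and $\beta$. Proposition 2 gives the result. ∎

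### C. Comparison with All Distributed Algorithms

We now remove the extra traffic, the restriction to mini-slots, and the dependence of the constant on the competitor. The following proposition, proved in the Appendix, deals with the last two.

**Proposition 4.** *For all $\Delta,\rho,T$ and $\gamma>0$ there is a finite $F_0(\Delta,\rho,T,\gamma)$ with the following property. Suppose that, on an instance with degrees at most $\Delta$, some local rule with radius $\rho$ and $T$ samples produces a feasible schedule with margin at least $\gamma$. Then $Q(\mathcal U,\boldsymbol\lambda)\le F_0(\Delta,\rho,T,\gamma)$.*

The extra traffic is unnecessary because an algorithm with short queues must leave some capacity unused around every link.

**Theorem 3.** *For all $\Delta,W,B\ge1$ and $\beta\in(0,1)$ there is a finite $F(\Delta,\beta,W,B)$ with the following property. Consider any instance with degrees at most $\Delta$ and rates at most $1-\beta$. If some distributed algorithm $\mathcal A$ of speed $W$ has $Q(\mathcal A,\boldsymbol\lambda)\le B$ on this instance, then*
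$$Q(\mathcal U,\boldsymbol\lambda)\le F(\Delta,\beta,W,B).$$

*Proof.* Run $\mathcal A$, and let $J(t)\subseteq\mathbf x(t)$ be the set of links from which a packet actually departs in slot $t$. For every $T$,
$$\sum_{t<T}\Pr\{i\in J(t)\}=\lambda_iT-\mathbb E\,q_i(T)\ge\lambda_iT-B. \tag{8}$$
Call slot $t$ *free at $i$* if $J(t)\cap N_1(i)=\emptyset$.

Let $K=\Delta+1$ and $n=\lceil2KB\rceil$, and divide time into groups of $n+1$ slots. By Markov's inequality, with probability at least $1/2$ the total backlog in $N_1(i)$ at the start of a group is at most $n$. Independently, with probability at least $\beta^{K(n+1)}$, no packet arrives in $N_1(i)$ during the group. If both events occur, some slot of the group is free at $i$. So if $T$ is a multiple of $n+1$, the expected fraction of the first $T$ slots that are free at $i$ is at least
$$\alpha=\frac{\beta^{K(n+1)}}{2(n+1)} .$$

Take the least such $T$ with $T\ge2KB/\alpha$. Define a random schedule $X$ as follows. Choose $t$ uniformly from $\{0,\dots,T-1\}$ with fresh common randomness, and give each link a fresh private uniform number. Let $X$ consist of $J(t)$, together with every link $i$ at which $t$ is free and whose number is the smallest in $N_1(i)$.

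An added link has no neighbor in $J(t)$, and two added links cannot be neighbors. Hence $X$ is feasible. By (8),
$$\Pr\{i\in X\}\ge\lambda_i-\frac BT+\frac\alpha K\ge\lambda_i+\frac\alpha{2K}.$$
The fresh randomness can be obtained by splitting the seeds. Thus $X$ is given by a local rule with radius $WT+1$ and $T$ samples. The radius, the number of samples and the bound on the margin depend only on $\Delta,\beta,W$ and $B$. Proposition 4 completes the proof. ∎

*Remark 3.* Consider a family of instances with bounded degrees and rates bounded away from one. The following are equivalent, with all constants uniform over the family:

1. Each instance has a distributed algorithm of bounded speed with bounded $Q$.
2. Each instance has a local rule, with bounded radius and boundedly many samples, that produces a feasible schedule with margin bounded away from zero.
3. UH-CSMA has bounded $Q$.

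The proof of Theorem 3 shows that the first statement implies the second, and Proposition 4 shows that the second implies the third. The third implies the first because $\mathcal U$ has speed $2$.

## VI. Two Classes of Networks

### A. Networks of Subexponential Growth

This class includes geometric networks of bounded density and bounded interference range, in any fixed dimension. The partitioning idea of [7], [24] gives a local rule at each load. UH-CSMA then covers all these loads without being told which one it faces.

**Proposition 5.** *Let $g$ satisfy $\ln g(r)=o(r)$, and let $\epsilon\in(0,1]$. Then $Q(\mathcal U,\boldsymbol\lambda)$ is bounded uniformly over all instances that satisfy $|N_r(i)|\le g(r)$ for all $i,r$ and $\boldsymbol\lambda+\epsilon\mathbf 1\in Co(\mathcal M)$.*

*Proof.* Put $\delta=\epsilon/8$. Each link $j$ draws a private exponential variable $\zeta_j$ of mean one. Link $i$ takes as its *leader* the link $j\in N_r(i)$ that minimizes $\zeta_je^{\delta\,\mathrm{dist}(i,j)}$. By the calculation in (3), all links of $N_1(i)$ have the same leader with probability at least
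$$e^{-2\delta}\,\frac{\sum_{j\in N_{r-1}(i)}e^{-\delta\,\mathrm{dist}(i,j)}}{\sum_{j\in N_{r+1}(i)}e^{-\delta\,\mathrm{dist}(i,j)}}\ge\frac{e^{-2\delta}}{1+g(r+1)e^{-\delta r}} .$$
Choose $r$ so that this is at least $1-3\delta$.

Independently of the $\zeta_j$, each link $j$ computes empirical rates $\hat\lambda_l$, $l\in N_r(j)$, from $T$ samples. It then draws a feasible schedule of $N_r(j)$ that contains each $l$ with probability at least $\hat\lambda_l+\epsilon-\delta$. If no such distribution exists, it takes the empty schedule. (Links are ordered by their seeds to make the draw invariant.) Choose $T$ so that, with probability at least $1-\delta$, all the estimates of $j$ are accurate to within $\delta$. On that event the distribution exists.

A link outputs $1$ if all its neighbors share its leader and it belongs to the leader's schedule. This is a local rule of radius $2r+1$. Its output is feasible and has margin at least $\epsilon-6\delta=\epsilon/4$. Now apply Proposition 4. ∎

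### B. Networks of High Girth

The next result shows that size-independent queues are not always possible. It also shows that the function $F$ in Theorem 3 cannot be subexponential in $B$ in general, whichever distributed algorithm replaces UH-CSMA. The indistinguishability argument is in the style of Linial [14].

**Proposition 6.** *Let $\mathcal A$ be a distributed algorithm of fixed speed that is collision-free on all networks. There are arbitrarily large bipartite instances, with degree $402$ and rates in $[0.3,0.4]$, on which $Q(\mathcal A,\boldsymbol\lambda)=\Omega(\ln|E|)$, while some distributed algorithm of speed $1$ has $Q=O(\ln\ln|E|)$.*

*Proof.* Let $d=402$. The non-bipartite Ramanujan graphs of [28], with $p=401$, give arbitrarily large $d$-regular graphs $H$ on $n$ vertices with girth $\Omega(\ln n)$. Their independent sets have size at most $2\sqrt{401}\,n/402<0.1n$. Let the conflict graph $G$ be the bipartite double cover of $H$, whose girth is no smaller. Choose the rates independently and uniformly from $4d^2$ equally spaced values in $[0.3,0.4]$.

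Let $W$ be the speed of $\mathcal A$. Choose $T=\Omega(\ln n)$ so that all balls of radius $WT$ in $G$ and $H$ induce trees. With rates drawn in the same way on both graphs, the probability that a link is scheduled in a given slot $t<T$ is the same at every link of $G$ and $H$. Feasibility on $H$ makes it at most $0.1$. Hence a fixed link $i$ of $G$ has $\mathbb E\,q_i(T)\ge0.2T$, averaged over the rates. Since $q_i(T)\le T$,
$$\Pr\big\{\mathbb E[q_i(T)\mid\boldsymbol\lambda]\ge0.1T\big\}\ge1/9. \tag{9}$$

Let $r=O(\ln\ln n)$ be the least radius for which a ball has $u\ge3\log_2n$ links. Take two links on opposite sides of $G$. There are at most $d^u$ rooted isomorphisms between their balls of radius $r$, and each sends every link to the opposite side. An isomorphism that preserves rates must therefore equate the rates of at least $u/2$ disjoint pairs of links. This has probability at most $(2d)^{-u}$. By a union bound, with probability at least $1-n^22^{-u}\ge1-1/n$, the rates in $N_r(j)$ determine the side of every link $j$. Fix $\boldsymbol\lambda$ for which both this event and the event in (9) hold.

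Now consider the following algorithm, which is silent in slots $t\le r$. In slot $t>r$, each link estimates the rates in its ball of radius $r$ from the arrivals before slot $t-r$. It rounds them to the nearest allowed values and looks up its side in a table. It transmits if its side agrees with the parity of $t$ and no conflicting link has reached the same conclusion. This algorithm is collision-free and has speed $1$.

By Hoeffding's inequality, some link of $N_1(j)$ errs in slot $t$ with probability at most $2d^{r+2}e^{-c(t-r)}$, for an absolute $c>0$. So the expected total number of slots in which $j$ deviates from alternating service is $O(r)$. Each deviation adds at most one to its queue. Under alternating service the mean queue is $O(1)$, because $\lambda_j\le0.4$. Thus $Q=O(r)$. ∎

## VII. Conclusion

We have shown that links with a common slot counter and a common random sequence can combine schedulers locally, at a cost that does not grow with the network. This yields one throughput-optimal algorithm with two control mini-slots. For Bernoulli traffic with rates bounded away from one on bounded-degree networks, it has size-independent queues exactly when some anonymous distributed algorithm of bounded speed does.

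Three questions remain. We have not shown that the slot counter alone can replace the common random sequence. The shadow queues of poor candidates grow without bound, so the algorithm needs unbounded memory and its internal state is not positive recurrent. Finally, our bound on $F$ is far larger than the exponential lower bound, and the true rate of growth is open.

## Appendix: Proof of Proposition 4

Choose $\epsilon=2^{-s}\le\gamma/4$ with $s\ge1$. We construct finitely many samplers, depending only on $\Delta,\rho,T$ and $\epsilon$, one of which has margin at least $2\epsilon$ on the instance. The largest of their bounds in Proposition 2 is then the required $F_0$.

*Step 1: finitely many rules suffice.* Say that link $i$ *succeeds* under a local rule if it outputs $1$ and all links of $\mathcal C(i)$ output $0$. Given the samples, the probability of success depends only on the isomorphism type of $N_{\rho+1}(i)$, marked with its samples. There are finitely many such types of degree at most $\Delta$. Each rule therefore has a vector of success probabilities in a fixed finite-dimensional cube.

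Choose a finite set $\mathcal F$ of rules whose vectors are $\epsilon$-dense, in the maximum norm, among the vectors of all rules. The rule in the hypothesis produces a feasible schedule, so under it each link $i$ succeeds with probability at least $\lambda_i+4\epsilon$. Hence, under some $f\in\mathcal F$, each link $i$ succeeds with probability at least $\lambda_i+3\epsilon$.

*Step 2: finitely many random bits suffice.* For $f\in\mathcal F$, take the conditional expectation of its output given the samples and the first $\ell$ bits of every seed, including the common one. Round it to the nearest bit, and call the resulting rule $f_\ell$. This rule is invariant under isomorphisms and is a finite table.

By martingale convergence, $\Pr\{f_\ell\ne f\}\to0$ for each of the finitely many types. Choose $\ell$ so that, on every instance and for every $i$, the two rules agree on all of $N_1(i)$ with probability at least $1-\epsilon/2$.

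*Step 3: mini-slots suffice.* Each link collects $T$ samples, reads $\ell$ private and $\ell$ common bits, and draws a uniform *name* from a set of size $M$. Take $M$ to be a power of two so large that the names in any ball of radius $\rho+2$ are distinct with probability at least $1-\epsilon/2$.

The links then carry out $\rho+1$ rounds. Each round has one window of mini-slots for each name. In the window of its name, a link sends a fixed-length message bit by bit, signalling for a $1$. Every message begins with a $1$.

In the first round, a link sends its *record*, which consists of its name, samples and private bits. It then adds to its record the list of names it heard. In each later round, it sends all the completed records it holds. The message length is fixed at a value that suffices when there are no errors, and longer messages are truncated. Finally, each link reconstructs its marked ball of radius $\rho$ and evaluates $f_\ell$. It outputs $0$ if its data are inconsistent.

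Suppose the names in $N_{\rho+2}(i)$ are distinct. By induction on $u$, every link within distance $\rho+2-u$ of $i$ has received correct messages during the first $u$ rounds. So all links of $N_1(i)$ evaluate $f_\ell$ correctly.

This procedure is a finite table of actions. After padding with idle steps, it is therefore a sampler $(n,r,s)$. If $i$ succeeds under $f$, and neither of the two exceptional events above occurs, then $i$ survives the final withdrawal step. For the rule $f$ found in Step 1, this gives $\Pr\{i\in X\}\ge\lambda_i+2\epsilon$ for every $i$. ∎
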